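\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Sig}{\ensuremath{\Sigma^{\mathrm p}_2}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Manip}{\textup{\textsc{Manipulation}}}
\newcommand{\Brib}{\textup{\textsc{Bribery}}}
\newcommand{\Contr}{\textup{\textsc{Control}}}
\newcommand{\MinMax}{\textup{\textsc{Min-Max}}}
\newcommand{\probdef}[3]{\begin{center}\fbox{\parbox{.92\linewidth}{#1\par\smallskip
\emph{Instance:} #2\par\smallskip\emph{Question:} #3}}\end{center}}

\title{Manipulating the Kemeny Procedure in Judgment Aggregation:
ETH-Tight Treewidth Bounds and Average-Case Hardness from One-Way Functions}
\author{Claude}
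\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manipulation, bribery and control of the Kemeny judgment aggregation procedure are known to be \Sig-complete, but in that generality the procedure itself is intractable. We study these problems where the procedure can be run: on CNF integrity constraints of small treewidth~$k$, for which an outcome can be computed in time $2^{O(k)}N^{O(1)}$ on inputs of size~$N$.

We show that manipulation and bounded-budget bribery (with unary preference weights), and control by adding or deleting issues, are equivalent to constraint satisfaction at treewidth $\Theta(2^k)$. They are solvable in time $N^{O(2^k)}$ and, under the Exponential Time Hypothesis, not in time $f(k)N^{o(2^k)}$, even for three individuals. On every class of incidence graphs closed under topological minors, they are in P or \Sig-complete.

We then show that hardness is not confined to the worst case. Assuming one-way functions, we construct constraints of logarithmic treewidth with the following property. Draw a uniformly random profile with an odd, polynomially bounded number $p\ge3$ of individuals who have Hamming preferences. With probability $1-o(1)$ every individual can manipulate, yet every polynomial-time algorithm finds a manipulation only with negligible probability.
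\end{abstract}

\section{Introduction}

Most procedures for collective decision making give their participants occasions to lie. A central proposal of computational social choice, due to Bartholdi, Tovey and Trick~\cite{BTT}, is that this may be tolerable if useful lies are hard to find. For the proposal to succeed, the procedure must be easy to run, and lying must be hard on typical profiles.

For the Kemeny procedure in judgment aggregation, De Haan~\cite{deHaan} proved that manipulation, bribery and control are \Sig-complete. These results concern arbitrary integrity constraints, for which computing an outcome is already intractable. De Haan stressed that they are worst-case results, and asked whether they survive in restricted settings and under a parameterized analysis.

\paragraph{Contributions}
We answer this question for the treewidth~$k$ of the integrity constraint, given in CNF. We write $N$ for the size of the input.
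\begin{enumerate}
\item \emph{Strategic behavior exponentiates treewidth.} We consider all variants of manipulation, bribery and control from~\cite{deHaan}, with preference weights in unary and the briber's budget bounded by a constant. At treewidth~$k$, each of them is equivalent, by reductions in both directions, to constraint satisfaction at treewidth $\Theta(2^k)$ over domains of polynomial size (Theorems~\ref{thm:main}, \ref{thm:bribery} and~\ref{thm:control}). This gives algorithms with running time $N^{O(2^k)}$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor, already for three individuals.
\item \emph{A structural dichotomy.} On a class of incidence graphs that is closed under topological minors, the same problems are in P if the class has bounded treewidth, and are \Sig-complete otherwise (Theorem~\ref{thm:dichotomy}).
\item \emph{Hardness on uniformly random profiles.} If one-way functions exist, there are integrity constraints on which the Kemeny procedure runs in polynomial time, almost every profile is manipulable by every individual, and no efficient algorithm finds a manipulation with more than negligible probability (Theorem~\ref{thm:random}). This holds for unweighted Hamming preferences and any odd, polynomially bounded number $p\ge3$ of individuals.
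\end{enumerate}

\paragraph{Worst-case and Average-case Complexity}
In voting, the search for rules that are usually hard to manipulate has led to impossibility results~\cite{CS,FKKN,IKM,MR}. Mossel and R\'acz~\cite{MR} showed that, unless a rule is close to a strategyproof one, a random misreport succeeds on a uniformly random profile with probability inverse polynomial in the numbers of voters and alternatives. Our third result shows that, if one-way functions exist, there is no analogue for judgment aggregation that is polynomial in the number of issues. There is no conflict with~\cite{MR}, because here the possible outcomes are exponentially many and preferences are induced by ballots.

The procedure, the preferences and the distribution in this result are the standard ones. The integrity constraints, however, are built for the purpose, and the manipulator gains on only a small fraction of the issues. We make no claim about constraints that arise in practice. Some hardness assumption is unavoidable, since manipulations are easy to find if $\mathrm P=\mathrm{NP}$. By our first result, constant treewidth cannot suffice.

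\paragraph{Related Work}
De Haan studied the parameterized complexity of computing Kemeny outcomes~\cite{deHaanParam} and identified languages for which this is tractable~\cite{deHaanHunting}. Premise-based rules are easy to run and NP-hard to manipulate in the worst case~\cite{BEER,EGP}. Strategic behavior for the Kemeny \emph{voting} rule is studied in~\cite{FH,FHHN}. Elkind and Lipmaa~\cite{EL} used one-way functions to design voting protocols that are hard to manipulate; their hard profiles are specially constructed and are not uniformly random.

Our worst-case reduction keeps three devices from~\cite{deHaan}: a large private block of issues for each individual, complementary pairs of issues for the existential variables, and a rival outcome that agrees on these pairs. Using a short, universally quantified pointer to compress treewidth is an idea from work on quantified Boolean formulas~\cite{FHP,LM}, where it gives doubly exponential lower bounds for fixed-parameter tractable problems. In our reduction the pointer selects a numerical comparison, which moves the factor $2^k$ into the exponent of~$N$. A tight bound of similar shape is known for graph coloring parameterized by clique-width~\cite{FGLSZ}.

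\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:manip} gives the worst-case results for manipulation, and Section~\ref{sec:random} treats random profiles. Sections~\ref{sec:bribery} and~\ref{sec:control} extend the worst-case results to bribery and control. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Complexity Theory}

We assume familiarity with the Polynomial Hierarchy, tree decompositions and basic parameterized complexity. Logarithms have base~2.

An instance of the \emph{constraint satisfaction problem} (CSP) has a set of variables, a domain $\{0,\dots,D-1\}$ with $D\ge2$ in unary, and constraints given as lists of allowed tuples. In its \emph{primal graph}, two variables are adjacent if they share a constraint. We use four known results.
\begin{itemize}
\item[(F1)] Given a tree decomposition of width~$t$ of the primal graph, CSP is solvable in time $D^{O(t+1)}$ times a polynomial~\cite{Freuder}.
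\item[(F2)] Under ETH, there is no computable $f$ such that the existence of a $t$-clique in an $n$-vertex graph can be decided in time $f(t)n^{o(t)}$~\cite{CHKX}.
\item[(F3)] Binary CSP parameterized by treewidth is XALP-complete, and in particular W[$i$]-hard for every~$i$~\cite{BGJPP}.
\item[(F4)] If one-way functions exist, there is a polynomial-time computable family of functions $f_\kappa:\{0,1\}^{2\lambda}\to\{0,1\}^{\lambda}$, indexed by strings $\kappa$ of length polynomial in~$\lambda$, with the following property. Given uniformly random $\kappa$ and~$z$, every probabilistic polynomial-time algorithm finds some $z'\ne z$ with $f_\kappa(z')=f_\kappa(z)$ only with negligible probability. Universal one-way hash functions have this property~\cite{HHRVW,NY,Rompel}.
\end{itemize}
Here \emph{negligible} means $\lambda^{-\omega(1)}$.

\subsection{Judgment Aggregation}

We use the extended constraint-based framework of~\cite{deHaan}. An \emph{integrity constraint} is a CNF formula $\Gamma$ over a set $V$ of variables. The members of a set $\mathcal I\subseteq V$ are the \emph{issues}, and the other variables are \emph{hidden}. A \emph{ballot} is an assignment $r:\mathcal I\to\{0,1\}$ that extends to a model of~$\Gamma$. It \emph{accepts} the issues that it sets to~1. A \emph{profile} is a sequence $(r_1,\dots,r_p)$ of ballots, listed explicitly. The \emph{score} of a ballot $r$ is $\sum_i d(r,r_i)$, where $d$ is the Hamming distance. The \emph{outcomes} of the Kemeny procedure are the ballots of minimum score. For odd~$p$, changing an issue from its majority value to its minority value raises the score by at least~1 and at most~$p$.

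The constraints that we construct have no hidden variables, except for issues deleted by control. Taking the issues and their negations as the agenda turns them into instances of the formula-based framework. We often use \emph{blocks}: sets of issues that are forced to be equal by a path of equivalences. In a ballot, a block is either \emph{on} or \emph{off}.

\subsection{Preferences and Goals}

A strategic agent measures a ballot $r$ by a \emph{loss} $\delta(r)$. Let $\lo$ and $\hi$ be the least and the greatest loss of an outcome before the agent acts, and let $\lo'$ and $\hi'$ be these values afterwards. The seven \emph{goals} of~\cite{deHaan} can be written as follows.
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
\toprule
\multicolumn{2}{l}{Distance goals} & \multicolumn{2}{l}{Exact goals}\\
\midrule
cautious & $\hi'<\lo$ & cautious & $\hi'=0$\\
optimistic & $\lo'<\lo$ & brave & $\lo'=0$\\
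pessimistic & $\hi'<\hi$\\
superoptimistic & $\lo'<\hi$\\
safe & $\hi'\le\lo$ and $\lo'<\hi$\\
\bottomrule
\end{tabular}
\end{center}
For a distance goal, the input contains a target ballot and weights $w:\mathcal I\to\mathbb N$, and $\delta(r)$ is the total weight of the issues on which $r$ differs from the target. \emph{Weights are given in unary throughout.} For an exact goal, the input contains a set $L$ of literals, and $\delta(r)$ counts those that $r$ falsifies.

\subsection{Treewidth and Outcomes}

The \emph{incidence graph} of $\Gamma$ joins each clause to its variables. The \emph{width} of $\Gamma$ is the treewidth of this graph, and a \emph{decomposition} of $\Gamma$ is a tree decomposition of it. A tree decomposition of the primal graph of width $k$ gives a decomposition of width at most $k+1$. Our algorithms work for the incidence graph, and our width-bounded constructions bound the primal graph, so the running time bounds hold for both.

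We need the shape of the standard dynamic program (cf.~\cite{SS}).

\begin{lemma}\label{lem:dp}
Let $\Gamma$ be given with a decomposition of width~$k$, and let each variable $v$ have integer costs $c_v(0)$ and $c_v(1)$. A model $\alpha$ minimizing $\sum_v c_v(\alpha(v))$ can be found in time $2^{O(k)}N^{O(1)}$. The minimum is computed by a scheme of the following form, which does not depend on the costs.

There is a rooted binary tree of polynomial size, with a table of at most $2^{k+1}$ entries at each node. Each variable is \emph{charged} at one node, and each node charges at most one variable. Each entry is the minimum of $2^{O(k)}$ terms, with $\min\emptyset=\infty$. Each term is a sum of at most two numbers, which are entries of children or costs of the variable charged at the node. Every finite term is a sum of costs of distinct variables. The root has one entry, which is the minimum.
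\end{lemma}
\begin{proof}
Make the decomposition nice, with empty bags at the root and the leaves, and charge each variable where it is forgotten. An entry is indexed by an assignment to the variables of the bag and a set $S$ of clauses of the bag. It is the least cost of an assignment to the forgotten variables that satisfies exactly the bag clauses in $S$ and that, together with the bag assignment, satisfies all forgotten clauses.

A leaf has entry~0. An introduced variable may take either value, and an introduced clause is not in~$S$. Forgetting a variable adds its cost and adds to $S$ the bag clauses that it satisfies. A clause may be forgotten only if it is in $S$ or is satisfied by the bag assignment. A join adds two entries with the same bag assignment and takes the union of their sets. An optimal model is found by backtracking.
\end{proof}

Write $\delta(r)=\sum_v\delta_v(r(v))$, and let $B=1+\sum_v\max(\delta_v(0),\delta_v(1))$. Give the hidden variables cost~0, and give each issue $v$ the costs
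\begin{equation}\label{eq:costs}
c^{\pm}_v(\beta)=B\cdot|\{i: r_i(v)\ne\beta\}|\pm\delta_v(\beta).
\end{equation}
If $\sigma$ is the minimum score, the two resulting minima are $B\sigma+\lo$ and $B\sigma-\hi$. Their residues modulo $B$ determine $\lo$ and $\hi$. In particular, an outcome of least loss can be computed in time $2^{O(k)}N^{O(1)}$.

\section{Manipulation}\label{sec:manip}

In the first scenario, an individual replaces their ballot. Each of the seven goals gives a version of the following problem.

\probdef{\Manip}
{An integrity constraint with a set of issues, a profile $(r_1,\dots,r_p)$, and a loss. For distance goals, the target is~$r_1$.}
{Is there a ballot $r_1'$ such that replacing $r_1$ by $r_1'$ achieves the goal?}

\subsection{Complexity Results}

\begin{theorem}\label{thm:main}
The following hold for each of the seven goals.
\begin{itemize}
\item[(a)] An instance of \Manip{} with a decomposition of width $k$ can be transformed in time $2^{O(k)}N^{O(1)}$ into an equivalent CSP instance with domain size $N^{O(1)}$ and a tree decomposition of width $O(2^k)$.
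\item[(b)] A CSP instance with a tree decomposition of width $t$ can be transformed in polynomial time into an equivalent instance of \Manip{} with a decomposition of width at most $\log(t+1)+O(1)$. This instance has three individuals, a constraint in 3-CNF and, for distance goals, unit weights.
\end{itemize}
\end{theorem}

Part~(a) is Proposition~\ref{prop:upper} below. Part~(b) is the composition of Propositions~\ref{prop:compress} and~\ref{prop:gadget}.

\begin{proposition}\label{prop:upper}
\Manip{} reduces to CSP within the bounds of Theorem~\ref{thm:main}(a).
\end{proposition}
\begin{proof}
Compute $\lo$ and $\hi$. For each $v\in V$, introduce a CSP variable $\alpha'(v)$ restricted to $\{0,1\}$. These variables describe the report and an extension of it to the hidden variables. We simulate three runs of the scheme of Lemma~\ref{lem:dp}. Two use the costs~\eqref{eq:costs} for the new profile. The third uses $c_v(\beta)=|\beta-\alpha'(v)|$, so its minimum is~0 if and only if $\alpha'$ is a model of~$\Gamma$. In all three runs, the costs of $v$ depend on the report only through $\alpha'(v)$.

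Introduce a CSP variable for every cost and every table entry of every run. Binary constraints tie the costs of $v$ to $\alpha'(v)$. An entry with terms $T_1,\dots,T_j$ is computed by further variables $\mu_0=\infty$ and $\mu_i=\min(\mu_{i-1},T_i)$, and is required to equal $\mu_j$. These constraints have arity at most four. A last constraint, on the three root entries, states that $\alpha'$ is a model and that $\lo'$ and $\hi'$ meet the goal. All values are $\infty$ or integers of absolute value $N^{O(1)}$, so the lists of allowed tuples have polynomial length. Since $\alpha'$ determines all other variables, the instances are equivalent.

For each node of the scheme, form a bag containing its entries, the entries of its children, and the report and cost variables of the variable charged there. For each entry of the node, attach a path of copies of this bag, the $i$-th of which also contains $\mu_{i-1}$ and~$\mu_i$. This is a tree decomposition of width at most $9\cdot2^{k+1}+O(1)$.
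\end{proof}

For the other direction we use an intermediate problem. We identify formulas with their truth values in $\{0,1\}$.

\probdef{\MinMax}
{A function $F(x,y)=\sum_j a_jM_j(x,y)$ of two tuples of Boolean variables, where each $M_j$ is a possibly empty conjunction of literals and each $a_j$ is a nonzero integer in unary.}
{Is there a \emph{good} assignment $x$, that is, one with $F(x,y)\le0$ for all~$y$?}

In the primal graph of such an instance, two variables are adjacent if they occur in a common~$M_j$.

\begin{proposition}\label{prop:compress}
A CSP instance with a tree decomposition of width $t$ can be transformed in polynomial time into an equivalent instance of \MinMax{} with a tree decomposition of width at most $\lceil\log(2t+3)\rceil+3$.
\end{proposition}
\begin{proof}
By duplicating nodes, we may assume that the tree is rooted and binary, and that each constraint is assigned to a node of its own whose bag contains its scope.

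We first express the instance by linear equations in Boolean variables~$x$. For each node $u$ and each CSP variable $z$ in its bag, take $\lceil\log D\rceil$ fresh variables, and let $\langle u,z\rangle$ be the number that they represent in binary. If a constraint is assigned to~$u$, take a further variable $x_{u,\tau}$ for each allowed tuple~$\tau$. All these variables \emph{belong} to~$u$. The equations at $u$ are
\[
\langle u,z\rangle=\langle u',z\rangle \qquad\text{for each $z$ in the bags of both $u$ and its parent $u'$,}
\]
and, if a constraint is assigned to~$u$,
\[
\sum_\tau x_{u,\tau}=1,\qquad
\langle u,z\rangle=\sum_\tau \tau(z)\,x_{u,\tau}\quad\text{for each $z$ in its scope.}
\]
The bags containing $z$ form a subtree, so the first equations give $z$ the same value everywhere. The others say that each constraint receives an allowed tuple. Hence the system is solvable if and only if the CSP instance is.

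There are at most $2t+3$ equations at each node. Write them as $E_{u,j}(x)=0$, with $j$ counted from~0. Each $E_{u,j}$ is an affine form whose coefficients are integers of absolute value at most~$D$. Let $y$ consist of a pointer $\pi$ with $\ell=\lceil\log(2t+3)\rceil$ bits and a sign bit $s_u$ for each node. Put
\[
F(x,y)=\sum_u\sum_j\,[\pi=j]\cdot(s_u-\neg s_u)\cdot E_{u,j}(x).
\]
For $\pi=j$, the maximum over the sign bits is $\sum_u|E_{u,j}(x)|$, where missing equations contribute~0. So $x$ is good if and only if it solves the system.

Expand $F$ into conjunctions. Each contains the pointer bits, one sign bit $s_u$, and at most one other variable, which belongs to $u$ or to its parent. Give each node $u$ a bag with the pointer bits and the sign bits of $u$ and its children. For each variable belonging to~$u$, attach a copy of this bag with that variable added. The result is a tree decomposition with bags of size at most $\ell+4$.
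\end{proof}

\begin{proposition}\label{prop:gadget}
An instance of \MinMax{} with a tree decomposition of width $k$ can be transformed in polynomial time into an equivalent instance of \Manip{}, for any of the seven goals. It has three individuals, unit weights for distance goals, and a 3-CNF constraint with a tree decomposition of its primal graph of width $k+O(1)$.
\end{proposition}
\begin{proof}
Let $x=(x_1,\dots,x_n)$ with $n\ge1$. Write $F=F^+-F^-$, where $F^+$ collects the terms with $a_j>0$. Let $A$ be the sum of the positive coefficients, so that $0\le F^+\le A$. By adding two constant terms that cancel, we may assume $A\ge1$. Put $\Lambda=8A+2$.

\emph{The constraint.}
We start with a \emph{core} formula. Its inputs are $x$ and~$y$, two variables $z=(z_2,z_3)$ that we need only for bribery, and six \emph{mode} variables $O_1,O_2,O_3,K,P,Q$. Mode $O_i$ will hold the opinion of individual~$i$, mode $K$ the sincere outcome, mode $P$ the outcomes that the manipulator wants, and mode $Q$ their rivals. The core requires that exactly one mode variable is true, and that $x$ and $y$ are all-zero in mode~$K$. It also computes $g=P\wedge z_2\wedge z_3$ and all formulas in Table~\ref{tab:blocks}. We use gates of fan-in at most two, with a variable and defining clauses for each gate. Thus the core is in 3-CNF, and a model is determined by its mode and by $x,y,z$.

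Let $\nu$ be the number of core variables, and call $3\nu+1$ issues a \emph{unit}. We obtain $\Gamma$ by attaching to each formula in Table~\ref{tab:blocks} a block that is on exactly when the formula is true. Here $U=4W$, where $W$ is the total size, in units, of the blocks below the first row. All variables are issues.

\begin{table}[ht]
\centering
\begin{tabular}{llcl}
\toprule
Formula & & Accepted by & Size in units\\
\midrule
$O_i$ & for $i=1,2,3$ & $i$ & $U$\\
$O_2\vee K$ & & 2 & $n\Lambda-4A+1$\\
$O_2\vee Q$ & & 2 & $2$\\
$O_2\vee((P\vee Q)\wedge l)$ & for each literal $l$ over $x$ & 2 & $\Lambda$\\
$O_1\vee P\vee(Q\wedge\neg M_j)$ & for $a_j>0$ & 1 & $4a_j$\\
$O_2\vee(Q\wedge M_j)$ & for $a_j<0$ & 2 & $4|a_j|$\\
$z_i$ & for $i=2,3$ & $i$ & $1$\\
\bottomrule
\end{tabular}
\caption{The blocks in the proof of Proposition~\ref{prop:gadget}. We call those in the fourth row \emph{literal blocks} and those in the fifth row \emph{positive blocks}.}
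\label{tab:blocks}
\end{table}

To bound the width, add the mode variables and $z$ to every bag. The variables of each $M_j$ form a clique, so they lie in a common bag. Hence the inputs of each formula of the core lie in a common bag. Compute conjunctions one literal at a time, and attach to that bag a path of copies that introduces the gates and then the block, a constant number of variables at a time. The width becomes $k+O(1)$.

\emph{The profile.}
The ballot $r_i$ has mode $O_i$, has $x$ and $y$ all-zero, and has $z_j=1$ if and only if $j=i$. Each block is then accepted by exactly one individual, as shown in the table.

The core variables contribute at most $3\nu$ to a difference of scores or distances. A difference of at least one unit on the blocks therefore decides any comparison, and from now on we count only blocks, in units. Each block that is on adds its size to the score. Up to additive constants, ballots with $z=(0,0)$ have the following scores and distances. For other ballots, add $z_2+z_3$ to both.
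\begin{equation}\label{eq:table}
\begin{array}{c|l|l}
\text{mode}&\text{score}&\text{distance to }r_1\\ \hline
K& n\Lambda-4A+1& n\Lambda-4A+1\\
P& n\Lambda+4A& n\Lambda-4A\\
Q& n\Lambda+4A+2-4F& n\Lambda-4A+2+4F^++4F^-\\
O_2,\,O_3&\ge U&\ge U\\
O_1&U+4A&-U-4A
\end{array}
\end{equation}
Since $F\le A$, the only sincere outcome is the unique ballot $r^*$ with mode $K$ and $z=(0,0)$. Every ballot with mode $P$ and $z=(0,0)$ is strictly closer to $r_1$ than $r^*$ is. Every ballot that is strictly closer has mode $P$ or~$O_1$.

\smallskip
\emph{Claim 1. No report of individual 1 yields an outcome of mode $O_1$.}
Individuals 2 and~3 reject the block of~$O_1$. So passing from such a ballot to $r^*$ saves at least $U$ on this block, and it costs at most $3W$ on the others.

\smallskip
\emph{Claim 2. If a report of individual 1 yields an outcome of mode $P$, then its assignment $x$ is good.}
Suppose that $F(x,y)\ge1$ for some~$y$. Pass to the ballot of mode $Q$ with this $y$ and the same $x$ and~$z$. This turns off positive blocks of total size $4F^+$. Individuals 2 and~3 reject them, so the score falls by at least $4F^+$. It turns on blocks of total size $2+4F^-$. Individual~2 accepts them, so the score rises by at most $2+4F^-$. The net change is at most $2-4F\le-2$, which is a contradiction.

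\smallskip
\emph{Claim 3. If individual 1 reports a ballot $r$ of mode $P$ whose assignment $x$ is good, then all outcomes have mode $P$ and agree with $r$ on~$z$.}
The ballot $r$ agrees with the new majority on all blocks except the positive ones. These have total size $4A$ and are rejected by a margin of one. A ballot with a mode other than $P$ and~$Q$, or with another~$x$, differs from $r$ on a literal block. Its score exceeds that of $r$ by at least $\Lambda-4A>0$. A ballot of mode $Q$ with the same $x$ has a score that exceeds that of $r$ by at least $2-4F\ge2$. Finally, in mode $P$ with the same~$x$, changing $z$ costs at least~1.

\smallskip
If there is a good~$x$, Claim~3 with $z=(0,0)$ gives a report all of whose outcomes are strictly closer to $r_1$ than $r^*$ is. Then all five distance goals are achieved. If there is none, Claims 1 and~2 show that no report has a strictly closer outcome, and all five fail. For the exact goals, take $L=\{P\}$ and apply Claims 2 and~3.
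\end{proof}

\begin{corollary}\label{cor:bounds}
For each of the seven goals, \Manip{} on constraints of width $k$
\begin{itemize}
\item[(i)] is solvable in time $N^{O(2^k)}$;
\item[(ii)] is not solvable in time $f(k)N^{o(2^k)}$ for any computable~$f$, unless ETH fails;
\item[(iii)] is W[$i$]-hard for every $i$ when parameterized by~$k$; and
\item[(iv)] is NP-complete when restricted to $k\le c\log N$, for every constant $c>0$.
\end{itemize}
The lower bounds hold for three individuals and unit weights.
\end{corollary}
\begin{proof}
For~(i), find an optimal decomposition in time $N^{O(k+1)}$~\cite{ACP}, and apply Theorem~\ref{thm:main}(a) and~(F1). For~(ii), the existence of a $t$-clique is a CSP instance with $t$ variables, and Theorem~\ref{thm:main}(b) turns it into an instance of polynomial size with $2^k=O(t)$. Now apply~(F2). Part~(iii) follows from Theorem~\ref{thm:main}(b) and~(F3).

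For membership in~(iv), guess a decomposition and a report and use Lemma~\ref{lem:dp}. For hardness, use the reduction from~(ii) and add $\lceil2^{k/c}\rceil$ unconstrained issues that everyone rejects. There are polynomially many of them, and every outcome rejects them whatever a single individual reports.
\end{proof}

\subsection{Classes of Integrity Constraints}

Next we show that, among graph classes closed under topological minors, bounded treewidth is the only restriction that lowers the complexity at all. These classes include all minor-closed ones.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a class of graphs that is closed under topological minors. For each of the seven goals, \Manip{} restricted to constraints with incidence graph in $\mathcal G$ is in P if $\mathcal G$ has bounded treewidth. Otherwise it is \Sig-complete, even for three individuals and unit weights.
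\end{theorem}
\begin{proof}
The first statement follows from Corollary~\ref{cor:bounds}(i), and membership in \Sig{} is shown in~\cite{deHaan}. Suppose that $\mathcal G$ has unbounded treewidth. Every planar graph is a minor of all graphs of sufficiently large treewidth~\cite{RS}, and a minor of maximum degree at most three is a topological minor. So $\mathcal G$ contains all planar graphs of maximum degree at most three, and it suffices to prove hardness for these.

Deciding a formula $\exists x\forall y\,(M_1\vee\dots\vee M_m)$ with conjunctions $M_j$ is \Sig-complete~\cite{Stockmeyer}. It is the instance $F=1-\sum_jM_j$ of \MinMax. We apply Proposition~\ref{prop:gadget}, but modify the core before fixing the unit. The correctness proof remains valid if the core is replaced by any formula whose models project bijectively onto its models, with $\nu$ now counting the variables of the new formula.

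We use the standard planarization (cf.~\cite{Lichtenstein}). Draw the incidence graph of the core with straight edges in general position, and regard each edge as a wire from a variable to a clause. Replace each crossing by a planar crossover circuit of NAND gates~\cite{McColl}. Encode a gate $c=\neg(a\wedge b)$ by the clauses $(a\vee c)$, $(b\vee c)$ and $(\neg a\vee\neg b\vee\neg c)$. Their incidence graph is planar with $a,b,c$ on the outer face, so the whole incidence graph becomes planar. Every segment of a wire carries the value of its variable, so all new variables are determined.

Now replace each variable by a cycle of implications through at least two copies, with a separate copy for each occurrence, in the cyclic order of the drawing. The incidence graph stays planar and has maximum degree at most three. This is the new core. Finally, realize each block by inserting its issues into the implication cycle of the corresponding variable, which only subdivides an edge.
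\end{proof}

\section{Manipulation on Random Profiles}\label{sec:random}

We now draw the ballots independently and uniformly from the set of all ballots. This is the \emph{impartial culture}. Preferences are given by the unweighted Hamming distance. Suppose that a profile has a unique outcome~$r^*$. A report of individual $i$ is
\begin{itemize}
\item a \emph{weak manipulation} if some new outcome is strictly closer to $r_i$ than $r^*$ is, and
\item a \emph{strong manipulation} if, in addition, the new outcome is unique.
\end{itemize}
A strong manipulation achieves all five distance goals, and a report that achieves any of them is a weak manipulation. So the following result does not depend on the goal or on tie-breaking.

\begin{theorem}\label{thm:random}
Assume that one-way functions exist, and fix an integer $c\ge1$. There are CNF constraints $\Gamma_\lambda$ without hidden variables, computable in time polynomial in $\lambda$ together with decompositions of width $O(\log\lambda)$, such that the following hold for all odd $p$ with $3\le p\le\lambda^c$.
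\begin{itemize}
\item[(i)] An outcome of any profile can be computed in polynomial time.
\item[(ii)] For sufficiently large~$\lambda$, a uniformly random profile of $p$ ballots has a unique outcome with probability at least $1-2^{-\lambda}$. With probability at least $1-\lambda^{-c}$, every individual has a strong manipulation.
\item[(iii)] Every probabilistic polynomial-time algorithm, given $\Gamma_\lambda$ and a uniformly random profile of $p$ ballots, outputs an individual and a weak manipulation for that individual only with negligible probability.
\end{itemize}
\end{theorem}

We derive this from Proposition~\ref{prop:random}, which is unconditional. The difficulty is that a constraint of small width cannot check a solution to a hard problem. It can, however, check a pointer to a clause that a purported solution violates. We therefore make a certain award to a minority compulsory unless the outcome contains such a pointer. The majority opposes the award, so the Kemeny procedure finds a violated clause whenever there is one. A single individual can dictate which solution is examined, and obtains the award exactly when that solution is correct.

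\begin{proposition}\label{prop:random}
Let $\Psi(h,x)$ be a CNF formula with $m\ge1$ clauses. Let $\bar p$, $e$ and $q$ be positive integers in unary, where $q\ge2$ is a power of two. In polynomial time one can construct a CNF constraint $\Gamma$ without hidden variables, with a decomposition of width $O(\log m+\log q)$. Its \emph{ordinary} ballots correspond, by an efficiently computable bijection, to the triples of one of $q$ colors, an assignment to~$h$, and a padding string of a fixed length. Moreover:
\begin{itemize}
\item[(a)] At most a fraction $2^{-e}/\bar p$ of all ballots is not ordinary.
\end{itemize}
Consider any profile of $p$ ordinary ballots, with $p$ odd and $3\le p\le\bar p$. Let $h^*$ be the bitwise majority of their assignments to~$h$.
\begin{itemize}
\item[(b)] The profile has a unique outcome.
\item[(c)] If no color has a majority and $\Psi(h^*,\cdot)$ is satisfiable, then every individual has a strong manipulation.
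\item[(d)] From any weak manipulation, a satisfying assignment of $\Psi(h^*,\cdot)$ can be computed in polynomial time.
\end{itemize}
\end{proposition}
\begin{proof}
Add to $x$ a new variable $x_0$, and add to $\Psi$ the unit clause $(x_0)$ as clause number~0. Repeat this clause until the number of clauses is a power of two, say $2^\ell$. Add to $x$ another $\log q$ variables that occur in no clause, and call the color that they encode the \emph{address} of~$x$. Let $n$ be the resulting length of~$x$. These changes preserve satisfiability for each~$h$, and the all-zero assignment $x=0$ violates clause~0.

\emph{The constraint.}
Put $G=\bar p(\ell+1)+n+2$ and $\Lambda=\bar p(G+\ell+2)$. The single issues are two flags $o$ and~$a$, a color with $\log q$ bits, a pointer with $\ell$ bits, and a padding string with $n+\ell+e+\lceil\log\bar p\rceil$ bits. The blocks are:
\begin{itemize}
\item for each bit $h_i$, a block $H_i$ of size~$\Lambda$, which is on if and only if $h_i=1$;
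\item for each bit $x_i$, a block $X_i^0$ of size $\Lambda$ and a block $X_i^1$ of size $\Lambda+1$;
\item for each color~$\gamma$, a block $A_\gamma$ of size $G$ and a block $C_\gamma$ of size $U=\bar pW+1$.
\end{itemize}
Here $W$ is the number of issues outside the blocks $C_\gamma$. The constraint allows exactly the ballots in Table~\ref{tab:ballots}. We say that the $X$-blocks \emph{encode} $x$ if $X_i^{x_i}$ is on and $X_i^{1-x_i}$ is off for each~$i$. Refutations and awards are called \emph{special}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Ordinary & Refutation & Award\\
\midrule
flags $(o,a)$ & $(1,0)$ & $(0,0)$ & $(0,1)$\\
color & any $\gamma$ & 0 & 0\\
padding & any & 0 & 0\\
$H$-blocks & any $h$ & any $h$ & any $h$\\
$X$-blocks & all off & encode some $x$ & encode some $x$\\
pointer & 0 & a clause violated by $(h,x)$ & 0\\
$A$-blocks on & $A_\gamma$ & none & $A_{\text{address of }x}$\\
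$C$-blocks on & $C_\gamma$ & none & none\\
\bottomrule
\end{tabular}
\caption{The ballots in the proof of Proposition~\ref{prop:random}.}
\label{tab:ballots}
\end{table}

Represent each block by the first variable of its path. Let the \emph{hubs} be the flags, the color bits, the pointer bits, and the representatives of the blocks $X_i^1$ of the address. There are $\ell+2\log q+2$ hubs. The table is a conjunction of polynomially many conditions. Besides hubs, each involves at most one variable, or the representatives of one pair $X_i^0,X_i^1$. In particular, the condition on refutations says, for each $j$ and each literal of clause~$j$, that the literal is false if both flags are 0 and the pointer is~$j$. Each condition can be written in CNF with $O(2^\ell q^2)$ clauses. Removing the hubs from the primal graph leaves disjoint paths, which gives the bound on the width.

For each $h$ there are at most $2^n(2^\ell+1)\le2^{n+\ell+1}$ special ballots and at least $2^{n+\ell+1+e}\bar p$ ordinary ones. This proves~(a).

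Now fix a profile of ordinary ballots and an individual, say individual~1, with color~$\gamma$. We use two observations. First, the issues outside the $C$-blocks contribute less than $U$ to any difference of scores or distances. Second, a misreport can change the majority value of an issue only away from the value that $r_1$ gives it.

\smallskip
\emph{Case 1: some color $\gamma^*$ has a majority.}
Then the issue-wise majority $r^*$ is an ordinary ballot of color $\gamma^*$, so it is the unique outcome. We show that there is no weak manipulation, so that (d) holds vacuously. Suppose that a report has an outcome $r$ that is strictly closer to~$r_1$. If $\gamma=\gamma^*$, then $C_{\gamma^*}$ is on in~$r$, since otherwise $d(r,r_1)\ge U>d(r^*,r_1)$. If $\gamma\ne\gamma^*$, then $r^*$ agrees with the new majority on all $C$-blocks. By the first observation so does~$r$, and again $C_{\gamma^*}$ is on.

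Hence $r$ is ordinary of color $\gamma^*$, and differs from $r^*$ only in $h$ and the padding. These bits can be changed independently, so $r$ follows the new majority on each of them. By the second observation $r$ is not closer to~$r_1$, which is a contradiction.

\smallskip
\emph{Case 2: no color has a majority.}
Every $C$-block is rejected by the majority, so all outcomes are special. All special ballots agree on the flag~$o$, the color, the padding and the $C$-blocks. Everyone rejects the $X$-blocks, the pointer bits and the flag~$a$, and a majority rejects each $A$-block. So the unique outcome $r^*$ is the refutation with $h=h^*$, $x=0$ and pointer~0. This completes the proof of~(b).

To prove~(c), choose $x$ with address $\gamma$ such that $\Psi(h^*,x)$ is true. Let individual~1 report the award that encodes $x$ and has the same $H$-blocks as~$r_1$. The majority on $h$ is still $h^*$, and all outcomes are still special. Let $r$ be the award for $(h^*,x)$, and compare it with any other special ballot. Each changed bit of $h$ raises the score by at least~$\Lambda$. Each changed bit of $x$ turns on a block that everyone rejects and turns off a block that one individual accepts. This raises the score by at least
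\[
p\Lambda-(p-2)(\Lambda+1)=2\Lambda-p+2\ge\Lambda .
\]
Among the remaining issues, a saving is possible only on $A_\gamma$ and the flag~$a$, and it is at most $p(G+1)<\Lambda$. So every outcome has the assignment $(h^*,x)$. This assignment violates no clause, so $r$ is the only special ballot that has it. Thus $r$ is the unique outcome, and
\[
d(r,r_1)-d(r^*,r_1)\le n+1-G<0 .
\]

To prove~(d), take any report that has an outcome $r$ strictly closer to $r_1$ than $r^*$ is. Such an $r$ can be computed in polynomial time by Lemma~\ref{lem:dp} and~\eqref{eq:costs}. At most $(p-3)/2$ of the other individuals have color~$\gamma$. So the new majority rejects $C_\gamma$ and $A_\gamma$, whatever the report is. We determine $r$ in four steps.

First, $r$ is special. An ordinary ballot of color $\gamma$ has a larger score than~$r^*$. An ordinary ballot of another color has distance at least $2U>d(r^*,r_1)$ from~$r_1$.

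Second, $r$ follows the new majority on~$h$. Otherwise, pass to the award with the majority value of $h$ and the same~$x$. This saves at least $\Lambda$ on the $H$-blocks. It changes at most $G+\ell+1$ other issues, at a total cost below~$\Lambda$.

Third, $r$ is an award with address $\gamma$ and $h=h^*$. By the second observation, each bit in which $h$ differs from $h^*$ adds $\Lambda$ to the distance from~$r_1$. On the $X$-blocks, the pointer and the flags, no special ballot is closer to $r_1$ than $r^*$ is. The only possible gain is the gain of $G<\Lambda$ from turning on~$A_\gamma$.

Fourth, the assignment $(h^*,x)$ of $r$ satisfies~$\Psi$. If it violated clause~$j$, we could pass to the refutation with the same assignment and pointer~$j$. This saves at least $G$ on $A_\gamma$, and costs at most $p(\ell+1)<G$ on the pointer and the flag~$a$. Then $r$ would not be an outcome.
\end{proof}

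\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take the family from~(F4) and let $h=(\kappa,z)$. Let $\Psi(h,x)$ be the CNF encoding of a circuit that checks $z'\ne z$ and $f_\kappa(z')=f_\kappa(z)$, where $x$ consists of $z'$ and the gates. For each~$\kappa$, at most $2^\lambda$ of the $2^{2\lambda}$ strings $z$ are the only preimage of their image. So $\Psi(h,\cdot)$ is satisfiable for all but a fraction $2^{-\lambda}$ of the strings~$h$.

Apply Proposition~\ref{prop:random} with $\bar p=\lambda^c$, $e=\lambda$, and $q$ the least power of two that is at least $8\lambda^c$. The width is $O(\log\lambda)$, so (i) follows from Lemma~\ref{lem:dp}.

By~(a), all $p$ ballots are ordinary except with probability $2^{-\lambda}$. Conditioned on this event, the colors are independent and uniform, and $h^*$ is uniform because $p$ is odd. The expected number of pairs of individuals with the same color is $\binom p2/q$. A majority color gives at least $\binom{(p+1)/2}{2}\ge\frac14\binom p2$ such pairs, so by Markov's inequality it occurs with probability at most $4/q$. Since $4/q+2\cdot2^{-\lambda}\le\lambda^{-c}$ for large~$\lambda$, parts (b) and~(c) give~(ii).

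For~(iii), suppose that an algorithm succeeds with probability $\varepsilon$ for some~$p$. Given a uniformly random $h=(\kappa,z)$, draw $p$ uniformly random ordinary ballots. For each $i$ such that the majority value of $H_i$ differs from~$h_i$, flip $H_i$ in all ballots. Flipping is a bijection between the profiles with the two majority values. So the result is uniform among the ordinary profiles with $h^*=h$, and hence, as $h$ is uniform, among all ordinary profiles. The algorithm succeeds on it with probability at least $\varepsilon-2^{-\lambda}$. By~(d), we then obtain $z'\ne z$ with $f_\kappa(z')=f_\kappa(z)$. We can try all admissible values of $p$ in polynomial time. Thus (F4) bounds $\varepsilon$ by a negligible function that does not depend on~$p$.
\end{proof}

\section{Bribery}\label{sec:bribery}

In the second scenario, an external agent chooses which ballots to replace. We fix a constant $b\ge1$ that bounds the budget. Some bound is needed for a polynomial-time algorithm, unless $\mathrm P=\mathrm{NP}$: without one, cautious exact bribery contains the NP-hard optimal lobbying problem~\cite{CFRS} even when there are no clauses.

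\probdef{\Brib}
{An integrity constraint with a set of issues, a profile, a loss, and a budget $b'\le b$.}
{Can the goal be achieved by replacing at most $b'$ ballots?}

\begin{theorem}\label{thm:bribery}
For every fixed $b\ge1$ and each of the seven goals, Theorem~\ref{thm:main}, Corollary~\ref{cor:bounds} and Theorem~\ref{thm:dichotomy} hold for \Brib{}, with weights in $\{0,1\}$ in place of unit weights. The lower bounds use three individuals and budget~1.
\end{theorem}
\begin{proof}
For the upper bound, we may assume that $b'\le p$ and that exactly $b'$ individuals are bribed, since a ballot may be replaced by itself. In the proof of Proposition~\ref{prop:upper}, add $b'$ variables for the distinct indices of these individuals, and put them in every bag. Use $b'$ reports, with one run for each to check that it is a model. The costs of $v$ are a function of the indices and of the $b'$ reported values of~$v$. So arities remain bounded and the width remains $O(2^k)$.

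For the lower bound, use the constraint and the profile of Proposition~\ref{prop:gadget}, and recall that $g=P\wedge z_2\wedge z_3$. For exact goals let $L=\{g\}$. For distance goals, give $g$ weight~1 and all other issues weight~0, and let the target be any ballot that accepts~$g$. The unique sincere outcome rejects~$g$.

If individual $i\in\{2,3\}$ is bribed, then both other individuals reject the block of~$z_i$. The variable $z_i$ can be switched off without changing any other block, so every outcome rejects $z_i$ and hence~$g$. If individual~1 is bribed and some outcome accepts~$g$, then there is a good $x$ by Claim~2. Conversely, if there is a good~$x$, then Claim~3 with $z=(1,1)$ makes all outcomes accept~$g$.

Membership in \Sig{} is again shown in~\cite{deHaan}, and the remaining proofs apply unchanged.
\end{proof}

\section{Control by Adding or Deleting Issues}\label{sec:control}

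In the third scenario, an external agent selects the issues. Those that are not selected become hidden. As observed in~\cite{deHaan}, adding and deleting issues lead to the same problem, and it is posed for the two exact goals.

\probdef{\Contr}
{An integrity constraint with issues~$\mathcal I$, a profile, a set $\mathcal I'\subseteq\mathcal I$ of mandatory issues, and a set $L$ of literals.}
{Is there a set $\mathcal I''$ with $\mathcal I'\subseteq\mathcal I''\subseteq\mathcal I$, containing the variables of~$L$, such that restricting the profile to $\mathcal I''$ achieves the goal?}

\begin{theorem}\label{thm:control}
For both exact goals, Theorem~\ref{thm:main}, Corollary~\ref{cor:bounds} and Theorem~\ref{thm:dichotomy} hold for \Contr. The lower bounds use three individuals and $|L|=1$.
\end{theorem}
\begin{proof}
For the upper bound, let $\alpha'(v)$ in the proof of Proposition~\ref{prop:upper} indicate whether the issue $v$ is selected. Fix it to~1 for mandatory issues and for the variables of~$L$. Multiply the costs~\eqref{eq:costs} of $v$ by $\alpha'(v)$, and omit the third run.

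For the lower bound, use the constraint and the profile of Proposition~\ref{prop:gadget}. Let $L=\{P\}$, and make all issues mandatory except those in the literal blocks.

Suppose that $x$ is good. Delete the blocks of the $n$ literals that $x$ makes true. By~\eqref{eq:table}, the ballots of mode $P$ with this $x$ and with $z=(0,0)$ now have score $4A$. Those of mode $Q$ with this $x$ have score at least $4A+2$. Ballots of mode $P$ or $Q$ with another $x$ have score at least $\Lambda$, those of mode $K$ have score at least $n\Lambda-4A+1$, and those of mode $O_i$ have score at least~$U$. Each of these numbers exceeds $4A$, so all outcomes have mode~$P$.

Conversely, suppose that some selection has an outcome of mode $P$ with assignment~$x$. For any~$y$, passing to mode $Q$ with the same $x$ and $z$ leaves the literal blocks unchanged. So it changes the score by $2-4F(x,y)$, whichever issues were deleted. It follows that $x$ is good.

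Membership in \Sig{} is shown in~\cite{deHaan}, and the remaining proofs apply unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On CNF constraints of width~$k$, the Kemeny procedure can be run in time $2^{O(k)}N^{O(1)}$. With unary weights and bounded budgets, and under ETH, manipulating, bribing or controlling it takes time $N^{\Theta(2^k)}$. At logarithmic width, if one-way functions exist, suitable constraints keep the procedure efficient and make manipulations infeasible to find on uniformly random profiles of odd size, although almost all such profiles admit them.

Several questions remain. Our algorithms do not cover binary weights, or profiles given with binary multiplicities. Theorem~\ref{thm:random} concerns a single manipulator and an odd number of individuals. We do not know whether it can be extended to coalitions, or to manipulations that gain on a constant fraction of the issues. The most important question is whether hardness on random profiles occurs for constraints that come from applications, such as budget constraints with dependencies between projects.

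\end{document}
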